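# The Minimax Exponent for Individualized Treatment Rules under Proportional Hazards and Treatment-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual weighted learning (RWL) estimates an individualized treatment rule from a randomized trial. For uncensored outcomes, Zhou et al. (2017) proved the rate $n^{-q/(3q+1)}$ under a geometric noise condition with exponent $q$. For censored outcomes they suggested martingale residuals and left the theory open. We determine how far any such extension can go when the hazards are bounded and proportional, the covariate density is known and bounded above and below, and the censoring hazard is an arbitrary bounded function of time, covariates and treatment. Suppose that the relative risk under control is Hölder of order $s$ in $p$ covariates, and let $r=s/p$. For $r<q/(2q+1)$, the minimax excess risk is $n^{-\rho+o(1)}$ in probability, where
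$$
\rho=\frac{q(r+\omega)}{q+(2q+1)\omega},\qquad \omega=\frac{1+r+\sqrt{1+6r+r^2}}{2}.
$$
For larger $r$ the exponent is $q/(2q+1)$, as it is without censoring. At $r=0$ it equals $q/(3q+1)$, so the exponent of Zhou et al. survives censoring and cannot be improved. The lower bound hides the treatment effect behind a chain of random fields at different scales. The matching rule is a form of RWL built on martingale residuals from nested time windows.

## 1 Introduction

An individualized treatment rule (ITR) chooses a treatment from a patient's covariates. Outcome weighted learning (Zhao et al. 2012) and residual weighted learning (Zhou et al. 2017) estimate such a rule by weighted classification. Their convergence rates require a condition on the decision boundary but no correct model for the outcome. In particular, Zhou et al. (2017, Proposition 3.10) obtained the rate $n^{-q/(3q+1)}$ under the geometric noise condition of Steinwart and Scovel (2007). A poor residual model changes only the constant in their bound.

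For survival outcomes, Zhou et al. proposed martingale residuals from a Cox model that omits treatment, without a supporting theorem. Other methods for censored data estimate the conditional law of the censoring time, of the survival time, or of both. Examples are the inverse weighted and doubly robust rules of Zhao et al. (2015), the tree-based imputation of Cui et al. (2017), and the treatment effect estimators of Cui et al. (2023) and Sun et al. (2026). Their guarantees depend on the accuracy of those estimates. This leaves open whether the model-free rate of RWL survives censoring, and how much a smooth prognostic effect can improve it.

We answer both questions for proportional hazards, with a bounded censoring hazard and a known covariate density. Under conditions (A1)–(A4) below, and up to factors $n^{\pm\gamma}$ with $\gamma>0$ arbitrary, there are three contributions. (1) No procedure converges faster than $n^{-\rho}$. Without smoothness, $\rho=q/(3q+1)$. (2) A version of RWL attains $n^{-\rho}$ without knowing the baseline hazard or estimating the censoring law. (3) If censoring does not depend on treatment, ordinary martingale residuals attain the exponent $q/(2q+1)$, which is then optimal.

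The closest methodological work concerns functionals with rough nuisance functions. We use the random-sign mixtures of Robins and Ritov (1997) and Robins et al. (2009), projections of dimension larger than $n$ as in Robins et al. (2008), and separate folds for undersmoothed estimates as in Newey and Robins (2018). Kennedy et al. (2024) apply related tools to conditional treatment effects. The minimax exponents of Robins et al. (2009) and Kennedy et al. (2024) are piecewise rational in the smoothness, whereas ours contains a square root. We also borrow an idea from the identification of mixed proportional hazards models: near time zero, selection has not yet changed the population at risk (Elbers and Ridder 1982; Heckman and Honoré 1989). The new ingredient is a hierarchy that couples time windows to covariate resolutions, together with a proof that it gives the best exponent.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

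## 2 Methodology

### 2.1 Residual Weighted Learning with Martingale Residuals

The covariate $X\in[0,1]^p$ has a known density $\mu$. Treatment $A\in\{1,-1\}$ is assigned with known probabilities $\pi(a,x)$. Fix $M\ge2$, and assume $1/M\le\mu\le M$ and $\pi\ge1/M$. The survival time $T$ and the censoring time $C$ are independent given $(X,A)$. We observe $n$ independent copies of $(X,A,Y,\Delta)$, where $Y=T\wedge C\wedge1$ and $\Delta=\mathbb I(T\le C\wedge1)$.

The outcome to be maximized is $T\wedge1$. Put
$$
\delta(x)=\mathbb E(T\wedge1\mid X=x,A=1)-\mathbb E(T\wedge1\mid X=x,A=-1).
$$
A rule $d:[0,1]^p\to\{1,-1\}$ has excess risk
$$
\mathcal E(d)=\int|\delta(x)|\,\mathbb I\{d(x)\delta(x)<0\}\,\mu(x)\,dx .
$$
Let $\tau_x$ be the distance from $x$ to $\{x':\delta(x)\delta(x')\le0\}$. For $s\ge0$ and $q>0$, let $\mathcal P(s,q)$ consist of the distributions that satisfy the following conditions.

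- **(A1)** Given $(X,A)=(x,a)$, $T$ has hazard $\lambda_0(t)\theta_a(x)$. The unknown measurable functions $\lambda_0,\theta_1,\theta_{-1}$ take values in $[1/M,M]$.
- **(A2)** Given $(X,A)$, $C$ has a hazard on $[0,1]$ that is at most $M$.
- **(A3)** The function $\theta:=\theta_{-1}$ has Hölder norm of order $s$ at most $M$. This condition is void if $s=0$.
- **(A4)** (Geometric noise.) $\int e^{-\tau_x^2/t}|\delta(x)|\mu(x)\,dx\le Mt^{qp/2}$ for all $t>0$.

No smoothness is required of the treatment effect or of the censoring hazard.

We write $\lesssim$ and $\asymp$ for bounds up to constants that do not depend on $n$ or on the distribution. Let $\Lambda_0(t)=\int_0^t\lambda_0$. Since $\mathbb E(T\wedge1\mid x,a)=\int_0^1e^{-\theta_a(x)\Lambda_0(t)}dt$,
$$
\operatorname{sign}\delta=\operatorname{sign}(\theta-\theta_1),\qquad|\delta|\asymp|\theta-\theta_1|.\tag{1}
$$

Given residuals $R_i$, RWL minimizes $n^{-1}\sum_iR_i\phi(A_if(X_i))/\pi(A_i,X_i)$ plus a squared kernel norm of $f$. The smoothed ramp loss $\phi$ is nonincreasing, with $\phi(u)+\phi(-u)=2$ and $\phi'(0)<0$. We partition $[0,1]^p$ into $m$ equal cubes and use the kernel $\mathbb I(x,x'\text{ lie in the same cube})$, with no intercept. The problem then separates over cubes. For every positive penalty, the rule on a cube $B$ is
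$$
\operatorname{sign}\sum_{i:X_i\in B}\frac{A_iR_i}{\pi(A_i,X_i)},\tag{2}
$$
with ties broken arbitrarily.

The martingale residual of a working cumulative hazard $\Lambda^\circ$ with derivative $\lambda^\circ$ is $Q=\Delta-\Lambda^\circ(Y\mid X)$. Its conditional mean is
$$
\int_0^1P(Y\ge t\mid x,a)\{\lambda_0(t)\theta_a(x)-\lambda^\circ(t\mid x)\}\,dt .
$$
Taking $R=-Q$ can select the wrong arm. For example, let the working hazard be $1$. In an arm with event hazard $2$ and censoring hazard $1$, the mean of $Q$ is about $0.32$. In an arm with event hazard $1.9$ and censoring hazard $0$, it is about $0.40$. The better treatment has the worse residual because it is followed for longer.

### 2.2 Residuals from Nested Time Windows

To reduce this bias, we stop the residual at a small time $h$. Given estimates $\hat\theta$ and $\hat\Lambda$, define
$$
\Gamma(h,\hat\theta,\hat\Lambda)=\frac{\Delta\mathbb I(Y\le h)}{\hat\Lambda(h)}+\hat\theta(X)\left\{1-\frac{\hat\Lambda(Y\wedge h)}{\hat\Lambda(h)}\right\},\tag{3}
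$$
with $\Gamma=0$ if $\hat\Lambda(h)=0$. This is the stopped martingale residual, divided by $\hat\Lambda(h)$ and shifted by $\hat\theta(X)$.

The estimate $\hat\theta$ is used only for the $O(h)$ fraction of subjects who leave the risk set before time $h$. Its bias is therefore multiplied by $O(h)$. The first term of (3) already has variance of order $1/h$, so $\hat\theta$ may have variance of order $1/h^2$ at no further cost. We can thus compute $\hat\theta$ on a grid with many more than $n$ cells. To do so we use (3) again, with a longer window and a coarser pilot estimate, and we continue in the same way.

Put $r=s/p$, and define
$$
\omega=\frac{1+r+\sqrt{1+6r+r^2}}2,\qquad
\rho=\begin{cases}\dfrac{q(r+\omega)}{q+(2q+1)\omega},& r<\dfrac q{2q+1},\\[2ex]\dfrac q{2q+1},&\text{otherwise.}\end{cases}\tag{4}
$$
The exponent $\rho$ is continuous in $r$. The following scales serve both the estimator and the lower bound. At level $j$, $h_j$ is the window, $k_j$ the number of cells, and $\varepsilon_j$ the size of the bias.

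**Lemma 2.1.** *Let $0<r<q/(2q+1)$, $\kappa>0$ and $n\ge2$. Put $z=1-1/\omega$ and $\kappa_j=\kappa z^{j-1}$. For $j\ge1$ define*
$$
h_j=n^{-\kappa_j},\quad\varepsilon_j=n^{-r-\omega\kappa_j},\quad w_{j+1}=h_j^2/h_{j+1},\quad k_{j+1}=n/w_{j+1}.
$$
*The sequences $h_j$ and $w_j$ are increasing and less than one, and*
$$
\varepsilon_j=h_j\varepsilon_{j+1},\qquad\varepsilon_{j+1}=k_{j+1}^{-r},\qquad w_{j+1}\le h_j\le w_{j+2}.\tag{5}
$$
*Moreover, $\kappa^*:=(\rho-r)/\omega$ is positive, and $(2+1/q)\rho+\kappa^*=1$.*

### 2.3 Implementation

For estimation, rescale $\lambda_0$ and the $\theta_a$ so that $\int\theta\mu=1$. This changes only constants. Write $I_a=\mathbb I(A=a)/\pi(a,X)$.

Suppose first that $0<r<q/(2q+1)$, and fix $J\ge2$. For $j\le J$, take $h_j$ from Lemma 2.1 with $\kappa=\kappa^*$. Choose $J'\ge J+r/\kappa_J$, and set $h_j=h_J$ for $J<j\le J'$. For $2\le j\le J'$ put $k_j=nh_j/h_{j-1}^2$. Let $K_j$ be the kernel of the orthogonal projection in $L_2(dx)$ onto piecewise polynomials of degree at most $\lfloor s\rfloor$ on $\lceil k_j^{1/p}\rceil^p$ equal cubes.

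Split the sample into a fixed number of equal folds. Each average $\mathbb P_n$ in the algorithm uses a new fold.

> **Algorithm 1.** Set $\hat\theta_{J'+1}=0$. For $j=J',\dots,1$:
>
> 1. Form a second copy $\hat\theta'_{j+1}$ by repeating step 3 for levels $J',\dots,j+1$ on new folds, with the same baseline estimates.
> 2. For $t\le h_j$, compute the Breslow-type estimate $\hat\Lambda_j$ by
> $$\hat y_j(t)=\max\big\{\tfrac12,\ 1-\mathbb P_n[I_{-1}\hat\theta'_{j+1}(X)\mathbb I(Y<t)]\big\},\qquad \hat\Lambda_j(t)=\mathbb P_n\big[I_{-1}\Delta\mathbb I(Y\le t)/\hat y_j(Y)\big].$$
> 3. Put $\Gamma_j=\Gamma(h_j,\hat\theta_{j+1},\hat\Lambda_j)$. If $j\ge2$, set $\hat\theta_j(x)=\mathbb P_n[I_{-1}K_j(x,X)\Gamma_j/\mu(X)]$.
>
> Return the rule (2), computed on a new fold with $R=-\Gamma_1/\mu(X)$ and $m\asymp n^{\rho/q}$.

If $s=0$, use the single level $J'=1$ with $h_1=n^{-\rho}$. If $r\ge q/(2q+1)$, run the algorithm with a value of $s$ for which $r$ is slightly below this threshold.

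## 3 Theoretical Properties

### 3.1 Minimax Lower Bound

The main result applies to every rule $\hat d$ computed from the sample, including randomized rules.

**Theorem 3.1.** *For all $s\ge0$, $q>0$ and $\gamma>0$,*
$$
\lim_{n\to\infty}\ \inf_{\hat d}\ \sup_{P\in\mathcal P(s,q)}P\{\mathcal E(\hat d)\ge n^{-\rho-\gamma}\}=1 .
$$
*This remains true if $\lambda_0$ is known to be identically one.*

The construction starts with a treatment effect of size $\varepsilon_1$. Early censoring in the treated arm is correlated with a fine prognostic field, so that the effect is cancelled after time $h_1$. One could detect this correlation by learning the field from neighboring subjects. We therefore hide the field itself after time $h_2$, by means of a coarser field, and so on. The main step of the proof, Lemma A.1, bounds the information in every configuration of neighboring subjects at once.

### 3.2 Convergence Rate

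**Theorem 3.2.** *For all $s\ge0$, $q>0$ and $\gamma>0$, Algorithm 1 can be tuned, using only $(s,p,q,\gamma)$, so that*
$$
\lim_{n\to\infty}\ \sup_{P\in\mathcal P(s,q)}P\{\mathcal E(\hat d)>n^{-\rho+\gamma}\}=0 .
$$

Thus $\rho$ is the minimax exponent. At $s=0$ it is $q/(3q+1)$, the exponent that Zhou et al. (2017) proved for uncensored outcomes. For Lipschitz $\theta$ with $p=4$ and $q=1$, it is $(19+\sqrt{41})/80\approx0.318$.

### 3.3 Censoring That Does Not Depend on Treatment

The last result is elementary. It locates the source of the loss, and it justifies ordinary martingale residuals when that source is absent.

**Proposition 3.3.** *Restrict $\mathcal P(s,q)$ to distributions under which $C$ is independent of $A$ given $X$, or further to those with no censoring before time one. On either class, the limits in Theorems 3.1 and 3.2 hold with $q/(2q+1)$ in place of $\rho$. The upper bound is attained by (2) with $R=-Q/\mu(X)$, for any fixed bounded working cumulative hazard.*

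## 4 Discussion

In the uncensored bound of Zhou et al. (2017), the residual model affects only a constant. With treatment-dependent censoring, the smoothness of the prognostic effect determines the exponent, even though the aim is only to find the sign of the treatment effect. In our model, censoring costs a power of $n$ exactly when $s/p<q/(2q+1)$.

The lower bound carries over to any larger model, including models with an unknown covariate density. The upper bound uses knowledge of $\mu$, $s$ and $q$, and it is proved for a partition kernel rather than the Gaussian kernel. Its constants grow with the number of levels, and we make no claim about small samples. We have not determined the $n^{o(1)}$ factor. Finally, the least favorable censoring hazards change abruptly in time, so smoothness in time might lead to a different exponent.

## APPENDIX A. Proofs

**Proof of Lemma 2.1**

The number $\omega>1$ solves $\omega(\omega-1)=r(\omega+1)$. Hence $0<z<1$, $\omega(1-z)=1$ and $r(2-z)=\omega z$. Since $w_{j+1}=n^{-(2-z)\kappa_j}$, these two identities give the equalities in (5). The inequalities follow from $2-z\ge1\ge z(2-z)$. Finally, (4) is equivalent to $\rho=r+\omega\{1-(2+1/q)\rho\}$, and it gives
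$$
\kappa^*=\frac{1-(2+1/q)r}{1+(2+1/q)\omega}>0.\qquad\square
$$

**Proof of Theorem 3.1**

Assume until Step 6 that $0<r<q/(2q+1)$. Choose $\kappa>\kappa^*$ with $r+\omega\kappa<\min(\rho+\gamma,q)$, and use the scales of Lemma 2.1. Let $m=\lfloor\varepsilon_1^{-1/(qp)}\rfloor^p$, so that $m\to\infty$ and $m\le n$. Since $\kappa>\kappa^*$, we have $1-(2+1/q)(r+\omega\kappa)-\kappa<0$. As $\kappa_J\to0$, we can fix $J\ge2$ such that
$$
\frac{n\varepsilon_1^2h_1}{mh_J}\to0.\tag{6}
$$

*Step 1: the prior.* Partition $[0,1]^p$ into cubes $B_1,\dots,B_m$ of side $\ell=m^{-1/p}$. Let $B_b^\circ$ be the open cube concentric with $B_b$ and of half its side. Put $\chi_b(x)=\{\operatorname{dist}(x,(B_b^\circ)^c)/\ell\}^{qp}$. For $u\in\{\pm1\}^m$ define
$$
Z_1(x,a)=\mathbb I(a=1)\sum_bu_b\chi_b(x).
$$
Take a smooth $\psi$ supported in $[-1,1]^p$ with $\sum_{v\in\mathbb Z^p}\psi(\cdot-v)^2=1$. With independent uniform signs $\sigma_{j,v}$, define
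$$
Z_j(x)=\sum_v\sigma_{j,v}\,\psi(k_j^{1/p}x-v),\qquad2\le j\le J .
$$
These fields are independent, bounded and symmetric in law, and $\mathbb EZ_j(x)^2=1$. Call $x$ and $x'$ *$j$-neighbors* if $\|x-x'\|_\infty\le2k_j^{-1/p}$. Values of $Z_j$ at points that are not $j$-neighbors use disjoint sets of signs.

For a small constant $c>0$, put
$$
e_j=c^{J-j+1}\varepsilon_j,\qquad g_j(t)=c\min(t,h_j),\qquad G_j=-g_jZ_jZ_{j+1}\quad(j<J).
$$
By (5), $e_{j+1}g_j(t)\le e_j$, with equality for $t\ge h_j$. Define $\Theta_j=\prod_{i=j}^J(1+e_iZ_i)$, with $\Theta_{J+1}=1$. Set $F_J=F_{J+1}=1$ and
$$
F_j=F_{j+1}+\frac{G_jF_{j+2}}{1+e_jZ_j}\quad(j<J),\qquad W_j=\Theta_jF_j .
$$
Primes denote derivatives in $t$. By downward induction, $F_j(0)=1$ and $|F_j-1|+|F_j'|+|\Theta_j-1|=O(c)$.

Let the event hazard be $\Theta_1$ and the censoring hazard be $2-F_1'/F_1-\Theta_1$. For small $c$ both lie in $[1/2,3/2]$, which gives (A1) and (A2).

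Under control, $\theta=\Theta_2$. For $j\ge2$, the Hölder norm of $e_jZ_j$ is $O(e_jk_j^r)=O(c)$. The product rule then gives (A3).

By (1), $|\delta|\asymp e_1\chi_b$ on $B_b$, and the best treatment on $B_b^\circ$ is $-u_b$. Since $\varepsilon_1\le\ell^{qp}$, we have $|\delta(x)|\le O(c)\tau_x^{qp}$. As $\sup_\tau\tau^{qp}e^{-\tau^2/t}\lesssim t^{qp/2}$, (A4) holds for small $c$.

We fix such a $c$. Every realization of the fields now gives a member of $\mathcal P(s,q)$.

*Step 2: the likelihood of one subject.* Given the fields and $(X,A)$, we have $P(Y>t)=e^{-2t}F_1(t)$ for $t<1$. Let $P_0$ be the law of $(Y,\Delta)$ when both hazards equal one. The likelihood ratio with respect to $P_0$ is
$$
\begin{cases}W_1(Y),&\Delta=1,\ Y<1,\\(2F_1-F_1'-W_1)(Y),&\Delta=0,\ Y<1,\\F_1(1),&Y=1.\end{cases}\tag{7}
$$
This is linear in $(W_1,F_1)$, and we may assume that it is at least $1/2$.

For $j<J$ the definitions give
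$$
W_j=(1+e_jZ_j)W_{j+1}+G_j(1+e_{j+1}Z_{j+1})W_{j+2}.
$$
Also $W_J-W_{J+1}=L_J:=e_JZ_J$. Thus each $W_j-W_{j+1}$ is $Z_j$ times a function of the later fields. Rearranging, for $j<J$,
$$
W_j-W_{j+1}=G_jW_{j+2}+L_j+H_j,\qquad F_j-F_{j+1}=G_jF_{j+2}+\tilde H_j,\tag{8}
$$
where
$$
\begin{aligned}
L_j&=(e_j-e_{j+1}g_j)Z_jW_{j+2},\\
H_j&=e_jZ_j(W_{j+1}-W_{j+2})-e_{j+1}g_jZ_j(Z_{j+1}^2-1)W_{j+2},\\
\tilde H_j&=-e_jZ_jG_jF_{j+2}/(1+e_jZ_j).
\end{aligned}
$$
We call $L_j,H_j,\tilde H_j$ the *tails* of index $j$, and $G_j$ the *letter* of index $j$. These tails involve only $Z_j,\dots,Z_J$ and are $O(\varepsilon_j)$. For $j<J$, $L_j$ vanishes when $t\ge h_j$. Both $H_j$ and $\tilde H_j$ have mean zero over $Z_{j+1}$, given the other fields.

Write $W_1-1=\sum_j(W_j-W_{j+1})$, apply (8), and expand the factor $W_{j+2}$ of $G_jW_{j+2}$ in the same way. Do likewise for $F_1-1$. Each becomes a sum of boundedly many *words*. A word is a product of letters, possibly none, followed by at most one tail, in which successive indices increase by at least two. Hence (7) equals one plus a sum of terms, each the linear image of a word. We regard the constant one as the empty word.

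Give each factor of a word a weight as follows.

| Factor | Weight |
|---|---|
| $G_j$, if it ends a word that has no tail | $h_j$ |
| $G_j$, otherwise | $h_j^2$ |
| $L_j$ with $j<J$ | $\varepsilon_j^2h_j$ |
| any other tail of index $j$ | $\varepsilon_j^2$ |

Uniformly in the fields, the squared $L_2(P_0)$ norm of a term is at most a constant times the product of its weights. This is immediate except for the derivative in (7). For that, note that if $j_1<\dots<j_i$, then
$$
|(g_{j_1}\cdots g_{j_i})'(t)|\lesssim h_{j_1}\cdots h_{j_{i-1}}\mathbb I(t\le h_{j_i}),
$$
because $g_{j_i}\le h_{j_l}$ wherever $g_{j_l}'\ne0$. This handles words without a tail. It also handles words ending in $\tilde H_j$, since $\tilde H_j$ is $g_j$ times a function that is $O(\varepsilon_j)$ together with its derivative.

*Step 3: clusters.* Let $P_u$ be the law of the sample after averaging over $Z_2,\dots,Z_J$. Let $u$ and $u'$ differ only in coordinate $b$.

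Condition on all $(X_i,A_i)$, and call the connected components of the $J$-neighbor graph *clusters*. Since $k_j\ge k_J$, different clusters have independent outcomes. The probability that some cluster has more than $n_0$ subjects is $O(nw_J^{n_0})$, since such a cluster contains a tree with $n_0$ edges. Fix $n_0$ so that this tends to zero, and work on the complementary event.

Only clusters that meet $B_b^\circ$ have different laws under $u$ and $u'$. For large $n$ they lie inside $B_b$, because $m\le n=o(k_J)$. On such a cluster, passing from $u$ to $u'$ replaces $Z_1$ by $-Z_1$.

The likelihood ratio of a cluster is the expectation, over the fields, of a product of factors (7). Expand it into a sum over *assignments* of one word to each subject. Call an assignment *active* if its expectation changes when $Z_1$ is replaced by $-Z_1$. The *weight* of an assignment is the product of the weights of all its letters and tails.

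The cluster likelihood ratios are at least $2^{-n_0}$, and the number of assignments is bounded. By Minkowski's inequality and Step 2, the squared Hellinger distance between the two laws of the cluster satisfies
$$
\mathrm H^2(\text{cluster})\lesssim\text{the largest weight of an active assignment}.\tag{9}
$$

*Step 4: active assignments force close neighbors.* A *labeled tree* on a set of subjects is a spanning tree whose edges carry labels in $\{2,\dots,J\}$, such that an edge labeled $j$ joins $j$-neighbors. For a labeled tree or forest $\mathcal T$, let $w(\mathcal T)$ be the product of $w_j$ over its edge labels.

**Lemma A.1.** *For every active assignment, the cluster has a labeled tree $\mathcal T$ such that*
$$
(\text{weight of the assignment})\cdot w(\mathcal T)\le\varepsilon_1^2h_1/h_J .
$$

*Proof.* Let $j$ be the smallest index of a tail in the assignment, with $j=J+1$ if there is none. Let $N_l$ count the letters $G_l$, so that $N_J=0$.

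If $j>1$, then $Z_1$ enters only through $G_1$, so $N_1$ is odd. For $2\le l<j$, the field $Z_l$ enters as a product of $N_{l-1}+N_l$ of its values. This number must be even, since otherwise the expectation vanishes by symmetry. Hence $N_l$ is odd for all $l<j$. In particular, $j\le J$.

Let $V_l$ be the set of subjects whose word has a factor of index at least $l$. Let $\Omega_l$ be the product of the weights of all factors of index at least $l$. For $l=j,j-1,\dots,1$ we construct a labeled forest $\mathcal T_l$ on $V_l$, with labels at least $l+1$, such that
$$
\Omega_l\,w(\mathcal T_l)\le\varepsilon_l^2h_l/h_J.\tag{10}
$$
We use throughout that all weights are at most one.

Start with $l=j$. If some tail is $L_j$, the forest with no edges satisfies (10). Otherwise some subject has tail $H_j$ or $\tilde H_j$. Its letters have index at most $j-2$, so its word has mean zero over $Z_{j+1}$. It must therefore have a $(j+1)$-neighbor whose word involves $Z_{j+1}$, or the expectation would vanish. That neighbor is in $V_j$. Join the two by an edge labeled $j+1$. Then (10) follows from $w_{j+1}\le h_j$.

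Now let $l<j$, and suppose that $\mathcal T_{l+1}$ has been constructed. By (5), the right side of (10) changes from $l+1$ to $l$ by the factor $h_l^3/h_{l+1}=h_lw_{l+1}$.

Choose a subject $i$ whose word contains $G_l$. Because indices in a word differ by at least two, this word is $Z_{l+1}(X_i)$ times a function of the other fields. So $i$ has an $(l+1)$-neighbor $i'$ whose word involves $Z_{l+1}$, and $i'\in V_l$. Add the edge $ii'$ with label $l+1$. There are two cases.

- Suppose that $N_l=1$ and $G_l$ ends a word with no tail. Then $i\notin V_{l+1}$, so no cycle is created. The left side of (10) changes by the factor $h_lw_{l+1}$.
- Otherwise, the letters $G_l$ have total weight at most $h_l^2$. If the new edge creates a cycle, possibly of length two, delete another edge of that cycle. The deleted edge has label at least $l+2$, so it contributed a factor of at least $w_{l+2}\ge h_l$. The left side changes by a factor of at most $h_l^2w_{l+1}/h_l$.

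In both cases (10) is preserved. Finally, extend $\mathcal T_1$ to a spanning tree of the cluster by edges labeled $J$. This does not increase $w(\mathcal T_1)$. $\square$

*Step 5: conclusion of the main case.* Fix an abstract rooted tree $\mathcal T$ with labeled edges and at most $n_0$ vertices. The expected number of its copies among the subjects, with root in $B_b$, is $O\{(n/m)w(\mathcal T)\}$. Indeed, the root contributes $O(n/m)$, and an edge labeled $j$ contributes $O(n/k_j)=O(w_j)$.

By (9) and Lemma A.1, the squared Hellinger distance of a cluster is at most a constant times $(\varepsilon_1^2h_1/h_J)\sum_{\mathcal T}1/w(\mathcal T)$, where the sum runs over its labeled trees. Squared Hellinger distance is subadditive over independent clusters, and there are boundedly many abstract trees. Averaging over the $(X_i,A_i)$ and using (6) gives
$$
\eta_n:=\max_{u,b}\mathrm{TV}(P_u,P_{u'})\lesssim nw_J^{n_0}+\left(\frac{n\varepsilon_1^2h_1}{mh_J}\right)^{1/2}\to0 .
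$$

Given $\hat d$, choose $\hat u_b$ so that $\hat d=-\hat u_b$ on at least half of the mass of $\chi_b(x)\,dx$. Since $\int\chi_b\asymp1/m$,
$$
\mathcal E(\hat d)\gtrsim\frac{\varepsilon_1}m\sum_b\mathbb I(\hat u_b\ne u_b).
$$
Draw $u$ uniformly. For $b\ne b'$, averaging over $u_b$ gives $|\mathbb E(u_b\hat u_bu_{b'}\hat u_{b'})|\le\eta_n$. Therefore
$$
\mathbb E\Big(\frac1m\sum_bu_b\hat u_b\Big)^2\le\frac1m+\eta_n\to0 .
$$
The fraction of wrong signs thus tends to $1/2$ in probability, uniformly in $\hat d$. Since $\varepsilon_1n^{\rho+\gamma}\to\infty$, the theorem follows in this case.

*Step 6: the remaining cases.* The case $s=0$ follows by letting $s\downarrow0$, because $\mathcal P(s,q)\subset\mathcal P(0,q)$ and $\rho$ is continuous.

For $r\ge q/(2q+1)$, put $\varepsilon_1=n^{-q/(2q+1)-\gamma/2}$ and define $m$ and $Z_1$ as before. Use the event hazard $1+c\varepsilon_1Z_1$, with no censoring before time one. These distributions lie in $\mathcal P(s,q)$ for every $s$. The squared Hellinger distance between $P_u$ and $P_{u'}$ is $O(n\varepsilon_1^2/m)=o(1)$. The last part of Step 5 then applies. $\square$

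**Proof of Theorem 3.2**

Hölder balls are nested up to constants and $\rho$ is continuous, so it suffices to treat $r<q/(2q+1)$. We use the standard projection bounds
$$
\sup_x\!\int\!|K_j(x,x')|\,dx'\lesssim1,\qquad\sup_x\!\int\! K_j(x,x')^2dx'\lesssim k_j,\qquad\|K_j\theta-\theta\|_\infty\lesssim k_j^{-r},
$$
and the fact that $K_j$ is a self-adjoint contraction on $L_2(dx)$. Define $\beta_{J'+1}=1$ and
$$
\beta_j=h_j\beta_{j+1}+(nh_j)^{-1/2}+k_j^{-r},
$$
omitting the last term for $j=1$. Then $\beta_j\to0$ for each $j\le J'$.

*Step 1: the induction.* Fix $\alpha>0$, on which constants may now depend. We prove by downward induction that, with a further failure probability of at most $\alpha/J'$ at each level,
$$
\sup_{t\le h_j}|\hat\Lambda_j(t)-\Lambda_0(t)|\lesssim h_j\beta_j.\tag{11}
$$
The induction hypothesis at level $j$ is the following. Conditionally on $\hat\Lambda_{j+1},\dots,\hat\Lambda_{J'}$ satisfying (11), and for every fixed $\zeta\in L_2(dx)$,
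$$
\|\mathbb E\hat\theta_{j+1}-\theta\|_\infty\lesssim\beta_{j+1},\qquad\sup_x\mathbb E\hat\theta_{j+1}(x)^2\lesssim h_j^{-2},\qquad\operatorname{Var}\int\zeta\hat\theta_{j+1}\lesssim\frac{\|\zeta\|_2^2}{nh_j}.\tag{12}
$$
This is trivial for $j=J'$. The same bounds hold for the copy $\hat\theta'_{j+1}$. We repeatedly use $P(Y\le h_j\mid x,a)\lesssim h_j$.

*Step 2: the baseline hazard.* Put $y(t)=\mathbb E[I_{-1}\theta(X)\mathbb I(Y\ge t)]$. By the normalization of $\theta$ and by (A1),
$$
y(t)=1-\mathbb E[I_{-1}\theta(X)\mathbb I(Y<t)],\qquad\Lambda_0(t)=\mathbb E[I_{-1}\Delta\mathbb I(Y\le t)/y(Y)].
$$
For $t\le h_j$ and large $n$, we have $y(t)\ge1/2$. By (12), the estimate $\hat y_j(t)$ before truncation has bias $O(h_j\beta_{j+1})$ and variance
$$
O\{h_jh_j^{-2}/n+h_j^2/(nh_j)\}=O\{1/(nh_j)\}.
$$
Hence $\mathbb E|\hat y_j(t)-y(t)|\lesssim\beta_j$. As the folds are independent, replacing $\hat y_j$ by $y$ changes $\hat\Lambda_j$ by $O(h_j\beta_j)$ in expected supremum norm on $[0,h_j]$.

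The remaining error is an empirical process over a VC class whose envelope has second moment $O(h_j)$. For such a class, the expected supremum is at most a constant times $n^{-1/2}$ times the $L_2$ norm of the envelope (van der Vaart and Wellner 1996, Theorem 2.14.1). This is $O(\sqrt{h_j/n})=O(h_j\beta_j)$. Markov's inequality gives (11).

*Step 3: the residuals.* Condition also on $\hat\Lambda_j$. This does not change the law of $\hat\theta_{j+1}$, because $\hat\Lambda_j$ was built from the second copy. By (11), $\hat\Lambda_j(h_j)\asymp h_j$. Let
$$
D=1-\hat\Lambda_j(Y\wedge h_j)/\hat\Lambda_j(h_j),\qquad D_a(x)=\mathbb E(D\mid x,a).
$$
Then $0\le D\le\mathbb I(Y<h_j)$, so $D_a\lesssim h_j$. The compensator identity gives
$$
\mathbb E\{\Delta\mathbb I(Y\le h_j)\mid x,a\}=\theta_a(x)\,\mathbb E\{\Lambda_0(Y\wedge h_j)\mid x,a\}.
$$
With (3) and (11), it yields
$$
\begin{aligned}
\mathbb E(\Gamma_j\mid x,a,\hat\theta_{j+1})&=(1-D_a)\theta_a+D_a\hat\theta_{j+1}+O(\beta_j),\\
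\mathbb E(\Gamma_j^2\mid x,a,\hat\theta_{j+1})&\lesssim h_j^{-1}+h_j\hat\theta_{j+1}(x)^2.
\end{aligned}
$$
The $O(\beta_j)$ term is uniform in $x$ and does not depend on $\hat\theta_{j+1}$.

Let $\nu_{j,a}(\zeta)=\mathbb P_n[I_a\zeta(X)\Gamma_j/\mu(X)]$. By (12) and the law of total variance,
$$
\begin{aligned}
\mathbb E\nu_{j,a}(\zeta)&=\int\zeta\,\{\theta+(1-D_a)(\theta_a-\theta)+O(\beta_j)\}\,dx,\\
\operatorname{Var}\nu_{j,a}(\zeta)&\lesssim\frac{\|\zeta\|_2^2}{nh_j}+\operatorname{Var}\int\zeta D_a\hat\theta_{j+1}\lesssim\frac{\|\zeta\|_2^2}{nh_j}.
\end{aligned}\tag{13}
$$
For $j\ge2$ we have $\hat\theta_j(x)=\nu_{j,-1}(K_j(x,\cdot))$ and $\int\zeta\hat\theta_j=\nu_{j,-1}(K_j\zeta)$. So $\hat\theta_j$ has bias $O(\beta_j)$ and second moment $O\{1+k_j/(nh_j)\}=O(h_{j-1}^{-2})$. Since $h_j\ge h_{j-1}$, the third bound in (12) also holds at level $j-1$. This completes the induction.

*Step 4: the size of the bias.* Lemma 2.1 gives $(nh_j)^{-1/2}\le(nh_1)^{-1/2}\le n^{-\rho}$. For $2\le j\le J$, (5) gives $h_1\cdots h_{j-1}k_j^{-r}=\varepsilon_1=n^{-\rho}$. When the recursion for $\beta_1$ is unrolled, each remaining term is at most $h_1\cdots h_{J-1}n^{-r}=n^{-\rho+\omega\kappa_J}$. This uses $k_j\ge n$ and the choice of $J'$. Thus
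$$
\beta_1\lesssim n^{-\rho+\gamma/2}
$$
once $J$ is large enough. If $s=0$, then $\beta_1=h_1+(nh_1)^{-1/2}\lesssim n^{-\rho}$ directly.

*Step 5: the excess risk.* On a cube $B$, the rule is the sign of $\nu_{1,-1}(\mathbb I_B)-\nu_{1,1}(\mathbb I_B)$. By (13), this difference equals
$$
\int_B(1-D_1)(\theta-\theta_1)\,dx+\xi_B,\qquad\mathbb E|\xi_B|\lesssim\beta_1/m+(mnh_1)^{-1/2}.
$$
If $\delta$ takes both signs on $B$, then $\tau_x\le\sqrt p\,m^{-1/p}$ on $B$. By (A4) with $t=pm^{-2/p}$, all such cubes together contribute $O(m^{-q})$ to the excess risk.

On any other cube, a wrong decision requires $|\xi_B|$ to be at least the absolute value of the integral above. By (1), it then costs $O(|\xi_B|)$. Conditionally on baseline estimates satisfying (11), we obtain
$$
\mathbb E\,\mathcal E(\hat d)\lesssim m^{-q}+\beta_1+\sqrt{m/(nh_1)}\lesssim n^{-\rho+\gamma/2}.
$$
Here we used $m\asymp n^{\rho/q}$ and $nh_1=n^{(2+1/q)\rho}$. Markov's inequality shows that the limit superior of the probability in the theorem is at most $\alpha$, and $\alpha$ was arbitrary. $\square$

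**Proof of Proposition 3.3**

The lower bound is the last construction in Step 6 of the proof of Theorem 3.1.

For the upper bound, the law of $C$ given $X=x$ is the same in both arms, and
$$
\mathbb E(\Delta\mid x,a)=\mathbb E\{1-e^{-\theta_a(x)\Lambda_0(C\wedge1)}\mid x\}.
$$
The derivative of this expression in $\theta_a(x)$ is bounded below by a positive constant, because $P(C\ge1\mid x)\ge e^{-M}$. By stochastic ordering, $-\mathbb E\{\Lambda^\circ(Y\mid x)\mid x,a\}$ is nondecreasing in $\theta_a(x)$. Hence $\mathbb E(Q\mid x,-1)-\mathbb E(Q\mid x,1)$ has the sign of $\delta(x)$, and its absolute value is at least a constant times $|\delta(x)|$.

Since $Q$ is bounded, the argument of Step 5 above gives $\mathbb E\,\mathcal E(\hat d)\lesssim m^{-q}+\sqrt{m/n}$. Take $m\asymp n^{1/(2q+1)}$ and apply Markov's inequality. $\square$
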